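# MCU: Multiplicative Conservative Updates Make Safe Policy Optimization Nearly as Fast as Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe reinforcement learning algorithm should satisfy its cost constraint with every policy it executes during training. The known methods that do so and provably reach the optimum have update counts polynomial in $1/\epsilon$, or only asymptotic guarantees. Unconstrained policy iteration needs $O(\frac{1}{1-\gamma}\log\frac1\epsilon)$ updates. We close this gap, up to logarithmic factors, for Markov decision processes with one constraint. Starting from any policy with safety margin $\xi$, our **M**ultiplicative **C**onservative **U**pdate algorithm (MCU) executes only feasible stationary policies and returns an $\epsilon$-optimal one after
$$O\Big(\frac{1}{1-\gamma}\log^5\frac{2}{(1-\gamma)\epsilon\xi}\Big)$$
policy evaluations. The bound does not involve the numbers of states or actions, a distribution mismatch coefficient or a mixing time. The evaluations need only inverse-polynomial accuracy. The proof has three parts: **(i)** a performance difference bound that is multiplicative up to an exponentially small error; **(ii)** state-wise step sizes that keep each update conservative without losing a second factor $\frac1{1-\gamma}$; **(iii)** a search for the Lagrange multiplier that never leaves the feasible set.

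## 1 Introduction

Reinforcement learning (RL) improves a policy by executing it. On a robot or a deployed service, the intermediate policies therefore matter as much as the final one. The usual model is the constrained Markov decision process (CMDP) (Altman, 1999), and the goal is to reach the best feasible policy through feasible policies only.

CPO (Achiam et al., 2017), PCPO (Yang et al., 2020) and FOCOPS (Zhang et al., 2020) approach this goal with surrogate functions computed from the current policy. The CUP algorithm of Yang et al. (2022a) adds an allowance for the surrogate error to the constraint. Its authors sought a first-order update with a safety guarantee whose bound has one factor $\frac1{1-\gamma}$ where CPO's has two. In their conference version (Yang et al., 2022b), the bound at $\lambda=0$ coincides with CPO's.

The error bounds behind these methods are additive, which causes two losses. The error must fit inside the remaining safety margin, so steps shrink near the boundary, where the optimum typically lies. The error also grows with the horizon, which shrinks the steps again. This raises a basic question: *does certifying every update really make policy optimization slow?*

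### 1.1 Our Main Work

We show that it does not, in the single-constraint setting treated by Yang et al. (2022a).

In Section 3, Theorem 1 identifies updates that change the probability of every event by at most a factor of two, up to an exponentially small error. The positive part of the ordinary cost surrogate then certifies safety, even when the margin is tiny.

In Section 4, we present MCU. Like CUP, it alternates an improvement step with a step that enforces the constraint, and it inverts no Fisher matrix. Theorem 2 is the main result: all executed policies are feasible, and their number is nearly linear in $\frac1{1-\gamma}$ and polylogarithmic in $1/\epsilon$ and $1/\xi$. To our knowledge, no instance-independent polylogarithmic bound was known for any method with feasible iterates. For comparison, Proposition 2 shows that CUP's constraint with a fixed coefficient forces $\Omega(\epsilon^{-1/2})$ updates, even with one state.

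## 2 Preliminaries

An MDP is a tuple $(\mathcal S,\mathcal A,\mathbb P,r,\rho_0,\gamma)$ with finite $\mathcal S,\mathcal A$, an arbitrary initial distribution $\rho_0$, and $\gamma\in(0,1)$. Let $H=\frac1{1-\gamma}$. We scale rewards so that $r(s,a)\in[0,1-\gamma]$, which puts all values in $[0,1]$.

Policies are stationary. We write $V_\pi$, $Q_\pi$ and $A_\pi=Q_\pi-V_\pi$ for the value, action-value and advantage functions. The return is $J(\pi)=\mathbb E_{s\sim\rho_0}[V_\pi(s)]$, and $d_\pi(s)=(1-\gamma)\sum_t\gamma^t\Pr_\pi(s_t=s)$ with $s_0\sim\rho_0$.

The only external result we use is the performance difference identity (Kakade and Langford, 2002). For any reward function and any policies $\pi,\pi'$,
$$V_{\pi'}(s)-V_\pi(s)=\mathbb E_{\pi'}\Big[\sum_{t\ge0}\gamma^t\sum_a\pi'(a|s_t)A_\pi(s_t,a)\,\Big|\,s_0=s\Big].\tag{1}$$

### 2.1 Safe Reinforcement Learning

A CMDP adds a cost $c(s,a)\in[0,1-\gamma]$ and a limit $b\in(0,1]$. We define $V^c_\pi,Q^c_\pi,A^c_\pi,J^c$ by replacing $r$ with $c$. The *margin* of $\pi$ is
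$$u(\pi)=b-J^c(\pi),$$
and $\pi$ is *feasible* if $u(\pi)\ge0$. Let $\pi_\star$ maximize $J$ among feasible policies. The learner is given $\xi\in(0,1]$ and a policy $\pi_0$ with $u(\pi_0)\ge\xi$.

### 2.2 Policy Evaluation and GAE

The learner has no access to $\mathbb P$, so it cannot plan offline. It learns only by evaluating policies. One *evaluation* of $\pi$ with tolerance $\tau$ returns:

- estimates $\hat Q_\pi,\hat Q^c_\pi,\hat J(\pi),\hat J^c(\pi)$, with every entry in $[0,1]$ and within $\tau$ of its true value;
- for one function $f:\mathcal S\to[0,1]$, chosen after seeing these estimates, a number $\hat{\mathbb E}_{d_\pi}[f]$ within $\tau$ of $\mathbb E_{d_\pi}[f]$.

The errors may be adversarial. We set $\hat V_\pi(s)=\sum_a\pi(a|s)\hat Q_\pi(s,a)$ and $\hat u(\pi)=b-\hat J^c(\pi)$.

An algorithm is *safe* if every policy it evaluates is feasible. In particular, it may not try a step and backtrack after seeing a violation.

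With $\tau=0$, this is the information used in exact analyses of policy gradient methods (Agarwal et al., 2021; Ding et al., 2020). The tolerance accommodates sampling error and the bias of generalized advantage estimation (GAE) (Schulman et al., 2016). With a critic $\varphi$, the bias of the GAE estimate of $Q_\pi$ is at most $\frac{\gamma(1-\lambda)}{1-\gamma\lambda}\|\varphi-V_\pi\|_\infty$.

## 3 Multiplicative Policy Performance Difference Bounds

We first recall the bound of Achiam et al. (2017). With $\bar A(s)=\sum_a\pi'(a|s)A^c_\pi(s,a)$, it reads
$$\big|J^c(\pi')-J^c(\pi)-H\,\mathbb E_{d_\pi}[\bar A]\big|\le2\gamma H^2\|\bar A\|_\infty\,\mathbb E_{s\sim d_\pi}\big[D_{\rm TV}(\pi,\pi')[s]\big].\tag{2}$$
The error in (2) decays polynomially in the step size. We give up a factor of two in the surrogate and obtain an error that decays exponentially.

### 3.1 Some Additional Notations

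Fix a base policy $\bar\pi$ and a map $g:\mathcal S\to\mathcal A$. For weights $w:\mathcal S\to[0,1]$, let
$$\pi_w(a|s)=(1-w(s))\,\bar\pi(a|s)+w(s)\,\mathbf 1\{a=g(s)\}.$$
Thus $\pi_w$ *deviates* from $\bar\pi$ to $g(s)$ with probability $w(s)$. The discounted number of deviations inside a set $U\subseteq\mathcal S$ is
$$N_{w,U}(s)=\mathbb E_{\pi_w}\Big[\sum_{t\ge0}\gamma^t\,w(s_t)\mathbf 1_U(s_t)\,\Big|\,s_0=s\Big].$$
We call $(w,U)$ *sparse* if $N_{w,U}(s)\le\frac14$ for all $s\in U$. Inequalities between functions are pointwise, and $f^\pm=\max\{\pm f,0\}$.

### 3.2 Main Results

**Theorem 1 (Multiplicative Performance Difference).** *Let $(w,U)$ be sparse, let $n\ge1$ be an integer, and let $\kappa=\frac1{3n}$. If $w\le w'\le w+\kappa w\mathbf 1_U$, then for every $f:\mathcal S\to[0,1]$,*
$$\tfrac12\,\mathbb E_{d_{\pi_w}}[f]-2^{1-n}\le\mathbb E_{d_{\pi_{w'}}}[f]\le2\,\mathbb E_{d_{\pi_w}}[f]+2^{1-n}.\tag{3}$$
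*Consequently, with $\bar A(s)=\sum_a\pi_{w'}(a|s)A^c_{\pi_w}(s,a)$,*
$$\mathbb E_{d_{\pi_w}}\big[\tfrac12\bar A^+-2\bar A^-\big]-2^{2-n}\le\frac{J^c(\pi_{w'})-J^c(\pi_w)}{H}\le\mathbb E_{d_{\pi_w}}\big[2\bar A^+-\tfrac12\bar A^-\big]+2^{2-n}.\tag{4}$$

*Proof.* See Appendix A.

**Remark 1 (Comparison with Achiam et al., 2017).** To push the additive error in the cost below a margin $u$, Theorem 1 needs a relative step $\kappa$ of order only $1/\log(H/u)$. The lower bound is also useful: an update with $\bar A\ge0$ raises the true cost by at least about half of the predicted amount.

**Remark 2 (Comparison with Kakade and Langford, 2002).** Conservative policy iteration uses a constant weight $w\equiv\alpha$. On $U=\mathcal S$, this is sparse only if $\alpha\le\frac1{4H}$. A state with advantage $\theta$ is then guaranteed a gain of order only $\theta/H$, which is the source of a second horizon factor. The state-wise weights below give such a state a gain of order $\theta$.

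## 4 MCU: Multiplicative Conservative Update

Given a target accuracy $\epsilon\in(0,1)$, set
$$\sigma=\frac{\epsilon\xi}{300},\qquad\tau=\frac{\sigma}{100H},\qquad n=\Big\lceil\log_2\frac2\tau\Big\rceil,\qquad\kappa=\frac1{3n},\qquad L=\log\frac{2H}{\epsilon\xi}.\tag{5}$$

For a multiplier $\nu\ge0$, define the Lagrangian and its estimate by
$$\mathcal L_\nu(\pi)=J(\pi)+\nu u(\pi),\qquad\hat{\mathcal L}_\nu(\pi)=\hat J(\pi)+\nu\hat u(\pi).$$
Let $\ell=(r-\nu c)/(1+\nu)$, so that $\mathcal L_\nu(\pi)=(1+\nu)\mathbb E_{\rho_0}[V^\ell_\pi]+\nu b$. All values $V^\ell_\pi(s)$ lie in one interval of length $1$. The estimate $\hat Q^\ell_\pi=(\hat Q_\pi-\nu\hat Q^c_\pi)/(1+\nu)$ and its $\pi$-average $\hat V^\ell_\pi$ have error at most $\tau$.

### 4.1 Methodology

**Step 1: Performance Improvement.** For fixed $\nu$, the algorithm works in *cycles*. A cycle fixes the current policy as the base $\bar\pi$, together with a threshold $\theta$, and sets
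$$g(s)\in\arg\max_a\hat Q^\ell_{\bar\pi}(s,a),\qquad B=\big\{s:\hat Q^\ell_{\bar\pi}(s,g(s))-\hat V^\ell_{\bar\pi}(s)\ge\theta\big\}.\tag{6}$$
It starts with tiny weights on $U=B$ and repeatedly proposes to multiply the weights on $U$ by $1+\kappa$. A state leaves $U$ once its estimated value has risen by $\theta/8$.

Every deviation earns about $\theta$. A state still in $U$ can therefore expect only a fraction of one deviation, so this stopping rule keeps $(w,U)$ sparse.

**Step 2: Certification.** At the current policy $\pi=\pi_w$, compute the positive part of the cost surrogate:
$$\hat D(s)=\hat Q^c_\pi(s,g(s))-\sum_a\bar\pi(a|s)\hat Q^c_\pi(s,a),\qquad f=\kappa w\mathbf 1_U\hat D^+,\qquad\hat C=H\,\hat{\mathbb E}_{d_\pi}[f].$$
Then update the weights:
$$w'=\begin{cases}w+\kappa w\mathbf 1_U&\text{if }\hat C\le\hat u(\pi)/4\quad\text{(full step)},\\[4pt] w+\dfrac{\hat u(\pi)}{4\hat C}\,\kappa w\mathbf 1_{U\cap\{\hat D>0\}}&\text{otherwise}\quad\text{(spending step)}.\end{cases}\tag{7}$$

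When the full step cannot be certified, MCU keeps only its *cost-increasing* part and scales it down. This safely uses up a constant fraction of the margin without lowering the Lagrangian. Using up the margin is progress, because on the boundary the Lagrangian equals the return.

**Algorithm 1: Ascend$(\pi,\nu)$**

1. Set $\Delta=1$.
2. If $\Delta\le\sigma$, return $\pi$. Otherwise start a cycle: set $\bar\pi=\pi$ and $\theta=\frac{\Delta}{2H}$, compute $g,B$ by (6), and set $U=B$ and $w=\tau\mathbf 1_B$.
3. Set $\pi=\pi_w$ and evaluate it. If $\hat u(\pi)\le\sigma$, return $\pi$.
4. Remove from $U$ every $s$ with $\hat V^\ell_\pi(s)\ge\hat V^\ell_{\bar\pi}(s)+\theta/8$.
5. If $U\ne\emptyset$, replace $w$ by $w'$ from (7) and go to line 3.
6. Replace $\Delta$ by $(1-\frac1{32H})\Delta$ and go to line 2.

Each policy is stored with the estimates from its evaluation.

**Proposition 1.** *Let $\nu\ge0$, and let $\pi$ be an evaluated policy with $\hat u(\pi)>\sigma$. Then Ascend$(\pi,\nu)$ evaluates $O(HL^4)$ policies, all feasible. Its output $\pi'$ satisfies $\mathcal L_\nu(\pi')\ge\mathcal L_\nu(\pi)$. If $\hat u(\pi')>\sigma$, then also*
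$$\mathcal L_\nu(\pi')\ge\max_{\tilde\pi}\mathcal L_\nu(\tilde\pi)-(1+\nu)\sigma.$$

*Proof.* See Appendix B.

**Step 3: Multiplier Search.** Ordinary bisection on $\nu$ would maximize Lagrangians whose maximizers are infeasible. Instead, MCU keeps a feasible *anchor* $\pi_{\rm anc}$ that nearly maximizes $\mathcal L_\nu$, and the best policy $\pi_{\rm out}$ returned so far. These give an upper and a lower bound on $J(\pi_\star)$. The next multiplier is chosen so that reaching the boundary would halve the gap between the bounds.

**Algorithm 2: MCU**

1. Evaluate $\pi_0$. Set $\nu=2/\xi$ and $\pi_{\rm anc}=\pi_{\rm out}=\text{Ascend}(\pi_0,\nu)$.
2. Set $G=\hat{\mathcal L}_\nu(\pi_{\rm anc})-\hat J(\pi_{\rm out})$. If $G\le\epsilon/2$, return $\pi_{\rm out}$.
3. Set $\nu'=\nu-\frac{G}{2\hat u(\pi_{\rm anc})}$ and $\pi'=\text{Ascend}(\pi_{\rm anc},\nu')$.
4. If $\hat u(\pi')>\sigma$, replace $(\pi_{\rm anc},\nu)$ by $(\pi',\nu')$.
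5. If $\hat J(\pi')>\hat J(\pi_{\rm out})$, replace $\pi_{\rm out}$ by $\pi'$. In either case, go to line 2.

**Theorem 2.** *Consider any finite CMDP with one constraint, any initial distribution, any $\pi_0$ with $u(\pi_0)\ge\xi$, and any $\epsilon\in(0,1)$. Run MCU with evaluations of tolerance $\tau=(1-\gamma)\epsilon\xi/30000$. Then:*

1. *every evaluated policy satisfies $J^c(\pi)\le b$;*
2. *the output is one of these policies, and $J(\pi_{\rm out})\ge J(\pi_\star)-\epsilon$;*
3. *for a universal constant $C$, the number of evaluations is at most*
$$\frac{C}{1-\gamma}\log^5\frac{2}{(1-\gamma)\epsilon\xi}.$$

*Proof.* See Appendix C.

**Remark 3 (Comparison with policy iteration).** Without a constraint, the dimension-free rate $\gamma^k$ cannot be improved for policy iteration or policy mirror descent (Johnson et al., 2023). Theorem 2 matches the resulting count $H\log\frac1\epsilon$ up to logarithmic factors.

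We next compare with CUP. At $\lambda=0$, its projection step imposes
$$J^c(\pi_k)+H\,\mathbb E_{s\sim d_{\pi_k},\,a\sim\pi_{k+1}}\big[A^c_{\pi_k}(s,a)\big]+\beta_k\sqrt{\mathbb E_{s\sim d_{\pi_k}}\big[{\rm KL}(\pi_k,\pi_{k+1})[s]\big]}\le b.\tag{8}$$

**Proposition 2.** *There are a one-state CMDP and a policy $\pi_0$ with margin $\frac12$ such that the following holds. If a sequence of policies satisfies (8) with all $\beta_k\ge\beta>0$, and $J(\pi_k)\ge J(\pi_\star)-\epsilon$, then $k\ge\beta(\epsilon^{-1/2}-2)$.*

*Proof.* See Appendix D.

### 4.2 Practical Implementation

The action probabilities at a state depend only on $\pi_0$ and the estimates at that state, and on a few shared scalars. MCU needs no density ratios and solves no optimization subproblem beyond the maximum in (6).

If rollouts can start from any state-action pair, evaluations can be sampled. Let $\Pr(T=t)=(1-\gamma)\gamma^t$. Then $Hr(s_T,a_T)$, $Hc(s_T,a_T)$ and $f(s_T)$ lie in $[0,1]$ and are unbiased for the required quantities. Let $K$ be the bound in Theorem 2. By Hoeffding's inequality, $O(|\mathcal S||\mathcal A|\tau^{-2}\log(|\mathcal S||\mathcal A|K/\delta))$ fresh rollouts per evaluation make the theorem hold with probability $1-\delta$. We make no claim that this sample count is sharp.

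## 5 Related Work

**Lagrangian Approach.** Primal-dual policy gradient methods have dimension-free rates $O(1/\sqrt k)$ (Ding et al., 2020) and $O(\log k/k)$ (Liu et al., 2021) for averaged iterates. Ying et al. (2022) obtain polylogarithmic complexity for one constraint under state coverage. Gladin et al. (2023) use $\tilde O(mH)$ evaluations for $m$ constraints under ergodicity. Ding et al. (2023) prove a linear rate with instance-dependent constants. Without coverage, Lu et al. (2026) obtain $\tilde O(\epsilon^{-2})$ for the last iterate. None of these results guarantees feasibility during training. Once infeasible evaluations are allowed, bisection on $\nu$ with policy iteration already solves the dual quickly, so feasibility is the main difficulty in Theorem 2.

**Methods with Feasible Iterates.** CPO, PCPO, FOCOPS and CUP give per-update bounds that permit some violation. Chow et al. (2018) preserve feasibility with Lyapunov functions, and reach the optimum under a condition on the baseline policy. Milosevic et al. (2024) prove safety and global convergence for a continuous-time flow. The closest finite-time result is the log-barrier method of Ni and Kamgarpour (2023), which is safe with high probability and uses $\tilde O(\epsilon^{-6})$ samples under regularity assumptions. It covers parameterized policies and several constraints, which we do not, but its bound on the number of updates is polynomial in $1/\epsilon$.

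**Origins of the Techniques.** Mixture updates are due to Kakade and Langford (2002), and state-dependent mixing weights appear in Pirotta et al. (2013). Growing variables geometrically until a local test stops them is familiar from positive linear programming (Luby and Nisan, 1993). The moment bound in Appendix A is a discrete form of the lemma of Khas'minskii (1959). Step 3 is a variant of the method of Dinkelbach (1967), analyzed with a product potential as in Radzik (1992).

## 6 Conclusion

With one constraint, keeping every executed policy feasible costs only logarithmic factors over unconstrained policy iteration.

The result has three limits. First, it counts evaluations that are accurate at all states, so it does not address the statistical cost of exploration. Second, the Lagrangian improves monotonically within each call to Ascend, but the return itself need not. Third, the spending step relies on there being one constraint, since exhausting one of several margins does not turn the Lagrangian into the return. Whether Theorem 2 extends to two constraints is open.

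## Appendix A. Proof of Theorem 1

**Step 1: Represent $d_{\pi_w}$ by a stopped trajectory.** Let $v=w\mathbf 1_U$. Nothing is added to $N_{w,U}$ before the first visit to $U$. The strong Markov property therefore extends the bound $N_{w,U}\le\frac14$ from $U$ to all of $\mathcal S$. In particular $v\le\frac14$, so $w'\le1$.

Generate a trajectory of $\pi_w$ from $\rho_0$ using coins $z_t\sim{\rm Bernoulli}(w(s_t))$. Play $g(s_t)$ if $z_t=1$, and sample from $\bar\pi(\cdot|s_t)$ otherwise. Let $T$ be independent with $\Pr(T=t)=(1-\gamma)\gamma^t$, so that $s_T\sim d_{\pi_w}$. Define
$$Z=\sum_{t<T}z_t\mathbf 1_U(s_t),\qquad Y=\sum_{t<T}v(s_t).$$

**Step 2: Bound exponential moments.** Let $(y_t)$ be either of the sequences $\mathbf 1\{T>t\}z_t\mathbf 1_U(s_t)$ and $\mathbf 1\{T>t\}v(s_t)$. Let $\mathcal F_t$ be generated by $(s_j,z_j,a_j,\mathbf 1\{T>j\})_{j\le t}$. In both cases,
$$\mathbb E\sum_{j\ge0}y_j=\gamma\,\mathbb E[N_{w,U}(s_0)]\le\tfrac14,\qquad\mathbb E\Big[\sum_{j>t}y_j\,\Big|\,\mathcal F_t\Big]\le\gamma\,\mathbb E[N_{w,U}(s_{t+1})\mid\mathcal F_t]\le\tfrac14.$$
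Summing out the last index repeatedly gives $\mathbb E\sum_{t_1<\dots<t_k}y_{t_1}\cdots y_{t_k}\le4^{-k}$. Hence
$$\mathbb E\prod_t(1+3y_t)\le\sum_{k\ge0}(3/4)^k=4.$$
Since $4^y\le1+3y$ on $[0,1]$, we obtain
$$\mathbb E[4^Z]\le4,\qquad\mathbb E[4^Y]\le4.\tag{9}$$

**Step 3: Change the measure.** We have $w'(s)=w(s)$ whenever $w(s)\in\{0,1\}$. So the law of the stopped trajectory and its coins under $w'$ has a density with respect to the law under $w$, namely
$$W=\prod_{t<T:\,z_t=1}\frac{w'(s_t)}{w(s_t)}\prod_{t<T:\,z_t=0}\frac{1-w'(s_t)}{1-w(s_t)}.$$
Thus $\mathbb E_{d_{\pi_{w'}}}[f]=\mathbb E[Wf(s_T)]$.

Factors with $s_t\notin U$ equal $1$. For $s_t\in U$, a factor in the first product lies in $[1,1+\kappa]$, and a factor in the second lies in $[1-\frac43\kappa v(s_t),1]$. Using $1+\kappa\le2^{1/n}$, and $1-x\ge4^{-x}$ on $[0,\frac12]$, we get
$$2^{-Y/n}\le W\le2^{Z/n}.$$
Together with (9), this gives
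$$\mathbb E[Wf(s_T)]\le2\,\mathbb E[f(s_T)]+\mathbb E\big[2^Z\mathbf 1\{Z\ge n+1\}\big]\le2\,\mathbb E[f(s_T)]+4\cdot2^{-n-1},$$
$$\mathbb E[Wf(s_T)]\ge\tfrac12\mathbb E[f(s_T)]-\tfrac12\Pr(Y>n)\ge\tfrac12\mathbb E[f(s_T)]-2\cdot4^{-n}.$$
This proves (3).

By (1), $J^c(\pi_{w'})-J^c(\pi_w)=H\,\mathbb E_{d_{\pi_{w'}}}[\bar A^+-\bar A^-]$. Both $\bar A^+$ and $\bar A^-$ take values in $[0,1]$, so (3) gives (4). ∎

## Appendix B. Proof of Proposition 1

During a cycle $\Delta>\sigma$, so (5) gives
$$2\tau\le\theta/16,\qquad\tau\le H\tau=\sigma/100.\tag{10}$$
In Steps 1 and 4 below, $V,Q,A$ refer to the reward $\ell$.

**Step 1: Sparsity and monotonicity.** By (6) and (10), $A_{\bar\pi}(s,g(s))\ge\frac{15}{16}\theta$ on $B$. The weights vanish outside $B$, so (1) gives, for every $s$,
$$V_{\pi_w}(s)-V_{\bar\pi}(s)=\mathbb E_{\pi_w}\Big[\sum_t\gamma^tw(s_t)A_{\bar\pi}(s_t,g(s_t))\,\Big|\,s_0=s\Big]\ge\tfrac{15}{16}\theta\,N_{w,B}(s)\ge0.\tag{11}$$
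After line 4, every $s\in U$ satisfies
$$V_{\pi_w}(s)-V_{\bar\pi}(s)\le\theta/8+2\tau\le\tfrac3{16}\theta.\tag{12}$$
Hence $N_{w,U}\le N_{w,B}\le\frac15$ on $U$. So $(w,U)$ is sparse whenever (7) is applied. Both branches of (7) satisfy the hypothesis of Theorem 1, and the weights stay in $[0,1]$.

By (11), $Q_{\pi_w}\ge Q_{\bar\pi}$. With (12), this gives
$$A_{\pi_w}(s,g(s))\ge\tfrac{15}{16}\theta-\tfrac3{16}\theta>0\qquad(s\in U).$$
On $U$, the policy $\pi_{w'}$ mixes $\pi_w$ with the action $g(s)$, giving the latter weight $\frac{w'-w}{1-w}\ge0$. Elsewhere it equals $\pi_w$. Thus (1) gives $V_{\pi_{w'}}\ge V_{\pi_w}$.

The first policy of each cycle is covered by (11). So $V$ never decreases at any state during the call, and neither does $\mathcal L_\nu$.

**Step 2: Safety.** Every base policy has $\hat u(\bar\pi)>\sigma$, because it is the input or has passed the test in line 3. By (1), the initial weights $\tau\mathbf 1_B$ change the cost by at most $H\tau$. The first policy of a cycle therefore has margin at least $\sigma-\tau-H\tau>0$.

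Now consider an update (7) from $\pi=\pi_w$ to $\pi^+=\pi_{w'}$. Write $\hat u=\hat u(\pi)$, which exceeds $\sigma$. Define $D$ as $\hat D$ but with the true $Q^c_\pi$, so that $\|D-\hat D\|_\infty\le2\tau$. By (1),
$$J^c(\pi^+)-J^c(\pi)=H\,\mathbb E_{d_{\pi^+}}[(w'-w)D].$$

Let $\eta=1$ for a full step and $\eta=\hat u/(4\hat C)<1$ for a spending step. In both cases
$$(w'-w)\hat D\le\eta f,\qquad\eta\hat C\le\hat u/4,$$
and both are equalities for a spending step. Since $f$ takes values in $[0,1]$ and $2^{1-n}\le\tau$, (3) yields
$$\tfrac12\hat C-2H\tau\le H\,\mathbb E_{d_{\pi^+}}[f]\le2\hat C+3H\tau.$$

The upper bound gives $J^c(\pi^+)-J^c(\pi)\le\hat u/2+5H\tau$. By (10),
$$u(\pi^+)\ge\hat u/2-6H\tau\ge0.44\,\hat u>0.$$
So every evaluated policy is feasible.

For a spending step, the lower bound gives $J^c(\pi^+)-J^c(\pi)\ge\hat u/8-4H\tau$. Therefore
$$\hat u(\pi^+)\le\tfrac78\hat u+6H\tau\le\tfrac{15}{16}\hat u.\tag{13}$$

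**Step 3: Count the evaluations.** Within a cycle, $U$ only shrinks. If a $j$-th full step is taken, some state has taken part in all $j-1$ earlier ones, so $\tau(1+\kappa)^{j-1}\le1$. A cycle therefore has at most $1+6n\log(1/\tau)=O(L^2)$ full steps.

Steps are taken only when $\sigma<\hat u\le1$. By (13), a run of consecutive spending steps in a cycle has length at most $1+16\log(1/\sigma)=O(L)$. So a cycle uses $O(L^3)$ evaluations. There are at most $1+32H\log(1/\sigma)$ cycles, which gives $O(HL^4)$ evaluations in total.

**Step 4: Contraction.** Let $V_\star$ be the unconstrained optimal value function for $\ell$. We show by induction that $V_\star-V_\pi\le\Delta$ whenever line 2 is reached. This holds initially, when $\Delta=1$. Suppose it holds for the base $\bar\pi$, and the cycle ends at line 6 with policy $\pi$.

If $s\in B$, then $s$ was removed from $U$. At that time its true value had risen by at least $\theta/8-2\tau\ge\theta/16$. By monotonicity, $V_\star(s)-V_\pi(s)\le\Delta-\theta/16$.

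If $s\notin B$, then $\max_aA_{\bar\pi}(s,a)\le\theta+2\tau$. The Bellman optimality equation and $\gamma\Delta=\Delta-2\theta$ give
$$V_\star(s)-V_\pi(s)\le V_\star(s)-V_{\bar\pi}(s)\le\max_aA_{\bar\pi}(s,a)+\gamma\Delta\le\Delta-\tfrac{15}{16}\theta.$$

Since $\Delta-\theta/16=(1-\frac1{32H})\Delta$, the induction is complete.

An output with $\hat u(\pi')>\sigma$ is returned at line 2, where $\Delta\le\sigma$. Averaging over $\rho_0$ and multiplying by $1+\nu$ proves the last claim. ∎

## Appendix C. Proof of Theorem 2

Let $\zeta=\epsilon/100$. For $0\le\nu\le2/\xi$ and any evaluated policy $\pi$, (5) gives
$$(1+\nu)\sigma\le\zeta,\qquad|\hat{\mathcal L}_\nu(\pi)-\mathcal L_\nu(\pi)|\le(1+\nu)\tau\le\zeta/100.\tag{14}$$

**Step 1: Invariants and safety.** We claim that at each visit to line 2 of Algorithm 2,
$$0<\nu\le2/\xi,\quad\hat u(\pi_{\rm anc})>\sigma,\quad\hat J(\pi_{\rm out})\ge\hat J(\pi_{\rm anc}),\quad\max_\pi\mathcal L_\nu(\pi)\le\mathcal L_\nu(\pi_{\rm anc})+\zeta.\tag{15}$$

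Proposition 1 applies to the first call, because $\hat u(\pi_0)\ge\xi-\tau>\sigma$. Its output satisfies
$$J(\pi_{\rm anc})+\tfrac2\xi u(\pi_{\rm anc})\ge\mathcal L_{2/\xi}(\pi_0)\ge2.$$
Since $J\le1$, we get $u(\pi_{\rm anc})\ge\xi/2$, and hence $\hat u(\pi_{\rm anc})>\sigma$. Proposition 1 and (14) now give (15).

Suppose (15) holds and line 3 is reached. Then $0<G\le\nu\hat u(\pi_{\rm anc})$, so $\nu/2\le\nu'<\nu$. Proposition 1 applies to the new call, and lines 4 and 5 preserve (15).

Every call thus meets the hypothesis of Proposition 1. As $\pi_0$ is feasible, this proves part 1.

**Step 2: Optimality at termination.** Since $u(\pi_\star)\ge0$, (14) and (15) give
$$J(\pi_\star)\le\mathcal L_\nu(\pi_\star)\le\hat{\mathcal L}_\nu(\pi_{\rm anc})+2\zeta=\hat J(\pi_{\rm out})+G+2\zeta\le J(\pi_{\rm out})+G+3\zeta.$$
At termination $G\le\epsilon/2$, which proves part 2.

**Step 3: Count the calls.** Consider the potential $\Phi=G\,\hat u(\pi_{\rm anc})$. Take one pass through lines 3–5, and let $G^+,\Phi^+$ be the next values. The symbols $\nu,\pi_{\rm anc}$ below refer to the start of the pass. Since $G>\epsilon/2$, we have $2\zeta\le0.04\,G$.

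*Case $\hat u(\pi')\le\sigma$.* The anchor and multiplier do not change. The choice of $\nu'$ gives $\hat{\mathcal L}_{\nu'}(\pi_{\rm anc})=\hat{\mathcal L}_\nu(\pi_{\rm anc})-G/2$. By (14) and the monotonicity in Proposition 1,
$$\hat J(\pi')\ge\hat{\mathcal L}_{\nu'}(\pi')-\nu'\sigma\ge\hat{\mathcal L}_\nu(\pi_{\rm anc})-G/2-2\zeta.$$
Thus $G^+\le0.54\,G$ and $\Phi^+\le0.54\,\Phi$.

*Case $\hat u(\pi')>\sigma$.* Let $q=\hat u(\pi')/\hat u(\pi_{\rm anc})>0$. By (14) and (15),
$$\hat{\mathcal L}_{\nu'}(\pi')=\hat{\mathcal L}_\nu(\pi')-qG/2\le\hat{\mathcal L}_\nu(\pi_{\rm anc})+2\zeta-qG/2.$$
Since $\hat J(\pi_{\rm out})$ does not decrease, $G^+\le(1.04-q/2)G$. Therefore
$$\Phi^+\le q\,(1.04-q/2)\,\Phi\le\tfrac12(1.04)^2\,\Phi\le0.55\,\Phi.$$

Initially $\Phi\le\nu\,\hat u(\pi_{\rm anc})^2\le2/\xi$, and every pass starts with $\Phi>\epsilon\sigma/2$. There are therefore $O(L)$ calls to Ascend. Each uses $O(HL^4)$ evaluations, which proves part 3. ∎

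## Appendix D. Proof of Proposition 2

Take one state and actions $0,1,2$, whose pairs $(Hr,Hc)$ are $(0,0)$, $(\frac34,\frac12)$ and $(1,1)$. Let $b=\frac12$, and let $\pi_0$ always play action $0$.

For a policy $\pi$, put $p=\pi(0)+\pi(2)$. Then
$$u(\pi)=\tfrac12\big(\pi(0)-\pi(2)\big)\le p/2,\qquad J(\pi)=\tfrac34-p/4-u(\pi).$$
So $J(\pi_\star)=\frac34$, and a feasible $\epsilon$-optimal policy has $p\le4\epsilon$.

Write $p_k$ for the value of $p$ at $\pi_k$. With one state the surrogate is exact, so (8) implies $\beta\sqrt{{\rm KL}(\pi_k,\pi_{k+1})}\le u(\pi_{k+1})$. In particular, every iterate is feasible. We also have
$${\rm KL}(\pi_k,\pi_{k+1})\ge\sum_a\Big(\sqrt{\pi_k(a)}-\sqrt{\pi_{k+1}(a)}\Big)^2\ge\big(\sqrt{p_k}-\sqrt{p_{k+1}}\big)^2.$$
Hence $|\sqrt{p_k}-\sqrt{p_{k+1}}|\le p_{k+1}/(2\beta)$. Since $p_0=1$, every $p_k$ is positive, and
$$p_{k+1}^{-1/2}-p_k^{-1/2}\le\frac1{2\beta}.$$
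This is immediate if $p_{k+1}\ge p_k$, and otherwise follows on dividing by $\sqrt{p_kp_{k+1}}\ge p_{k+1}$. If $\pi_k$ is $\epsilon$-optimal, summing gives $\frac1{2\sqrt\epsilon}\le1+\frac k{2\beta}$, which is the claim. ∎
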